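\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Second-order iteration-complexity of a Jacobi-type non-Euclidean ADMM with randomly drawn Bregman distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jacobi-type ADMM of Melo and Monteiro lets each block use a new Bregman distance at every iteration. This paper shows that, on smooth problems, drawing these distances at random is enough to escape saddle points quickly. From every non-critical starting point, with high probability, all but $\tilde{\mathcal O}(\rho^{-2})$ of the first $K$ iterates are $(\rho,\sqrt\rho)$-second-order critical. The bound is polylogarithmic in $K$ and in the dimension, and no noise is added to the iterates. When the last block randomizes, other blocks may keep fixed distances if and only if their joint constraint matrix is injective. Diagonal distances, however chosen, can require exponentially many iterations.
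\end{abstract}

\section{Introduction}

Our subject is the multi-block nonconvex program
\begin{equation}\label{prob}
\min\Big\{f(x):=\sum_{i=1}^p f_i(x_i)\ :\ Ax:=\sum_{i=1}^pA_ix_i=b,\ \ x_i\in\R^{n_i}\Big\},
\end{equation}
where $p\ge2$, $A_i\in\R^{d\times n_i}$ and $b\in\R^d$. Its augmented Lagrangian is
\[
\cL_\beta(x,\lambda):=f(x)-\inner{\lambda}{Ax-b}+\frac\beta2\|Ax-b\|^2 .
\]
In the non-Euclidean proximal Jacobi ADMM (NEPJ-ADMM) of Melo and Monteiro \cite{MM}, the blocks minimize $\cL_\beta$ plus a Bregman distance in parallel. A multiplier step with relaxation parameter $\theta\in(0,2)$ follows. The method is shown in \cite{MM} to meet the first-order conditions within $\rho$ in $\mathcal O(\rho^{-2})$ iterations.

The Bregman distances in \cite{MM} may change from one iteration to the next, and the analysis there shows that this freedom does no harm. We ask whether it does any good. Can the choice of distances alone give the method a stronger guarantee, and which blocks have to take part?

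We answer both questions for objectives with Lipschitz continuous gradients and Hessians. Some blocks, including the last, draw quadratic distances independently from fixed distributions. The remaining blocks, indexed by $\cF$, keep fixed quadratic distances. Our results are as follows.
\begin{itemize}
\item[(i)] Suppose that $A_\cF:=[A_i]_{i\in\cF}$ is injective and that the starting point is not critical. With high probability, all but $\tilde{\mathcal O}(\rho^{-2}+\varepsilon^{-4})$ of the first $K$ iterates have residual at most $\rho$ and curvature at least $-\varepsilon$ on $\ker A$ (Theorem~\ref{main}). For $\varepsilon=\sqrt\rho$ this is the first-order rate, up to logarithms.
\item[(ii)] Whenever $A_\cF$ is not injective, there are an objective and a non-critical starting point for which the method converges to a strict saddle point for every outcome of the draws (Proposition~\ref{necessity}).
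\item[(iii)] There are instances of dimension $n$ on which (i) gives $\tilde{\mathcal O}(n)$ iterations, while every admissible rule for choosing Euclidean or diagonal distances needs $e^{\Omega(n)}$ (Proposition~\ref{diagonal}).
\end{itemize}

Three difficulties arise in (i). A random distance perturbs a block only in proportion to that block's own step, so a block at rest is not perturbed at all. The multiplier and the blocks in $\cF$ are never perturbed directly. Finally, the randomness stays on while the iterates leave a saddle point, so the escape is governed by a product of random nonsymmetric matrices. We overcome the first two by showing that the linear constraint spreads the randomness over the whole primal-dual state within seven iterations. We overcome the third with a cone condition that needs no spectral gap.

We next review related work. Jacobi-type ADMM for convex problems is studied in \cite{DLPY}. First-order results for nonconvex ADMM with $\theta\in(0,2)$ include \cite{GMM,MM} and, with variable metrics, \cite{BN}. The recent paper \cite{MMS} obtains a first-order $\tilde{\mathcal O}(\rho^{-3})$ bound for a parallel ADMM without any condition on the last block. Papers \cite{HLR,LLRH} and, for Bregman distances, \cite{LZL} prove that randomly initialized ADMM variants almost surely do not converge to strict saddle points. These results are asymptotic. Second-order complexity bounds are available for an augmented Lagrangian method that solves its subproblems to second order \cite{XW}, and for a method that projects onto the feasible set and searches for negative curvature \cite{SNAP}. We know of no earlier bound of this kind for an ADMM.

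Without constraints, gradient descent with added noise attains $\tilde{\mathcal O}(\rho^{-2})$ \cite{Jin1,Jin2}. From these papers we borrow the idea of comparing runs that start slightly apart in an unstable direction, and the observation that a run which moves far must lower its potential. Accelerated methods attain $\tilde{\mathcal O}(\rho^{-7/4})$ (see, e.g., \cite{ZL}), so we make no claim of optimal oracle complexity. Randomized coordinate descent, whose noise also vanishes at critical points, avoids strict saddle points almost surely under additional assumptions \cite{CLL1,CLL2}. The example in (iii) adapts the chain of saddle points that Du et al.\ \cite{Du} built for gradient descent.

Subsection~\ref{notation} fixes notation. Section~\ref{method} states the assumptions and the method, proves (i), and then gives the examples for (ii) and (iii). Two proofs are placed in the appendices.

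\subsection{Notation and basic results}\label{notation}

We write $n:=\sum_in_i$ and $A_{<p}:=[A_1\cdots A_{p-1}]$. A set of indices used as a subscript selects the corresponding blocks. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the transpose by $^*$. For any sequence, $\Delta u^k:=u^k-u^{k-1}$. The total variation distance is $\TV(X,Y):=\sup_S|\Prob(X\in S)-\Prob(Y\in S)|$.

We use two standard facts. The first follows by exchanging conditional laws one at a time, and the second is the Azuma--Hoeffding inequality.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(a)] Let $X=(X_1,\dots,X_s)$ and $Y=(Y_1,\dots,Y_s)$ have successive conditional laws $P_k(\cdot\mid x_{<k})$ and $Q_k(\cdot\mid x_{<k})$. Then
$\TV(X,Y)\le\sum_k\mathbb E\,\TV\big(P_k(\cdot\mid X_{<k}),Q_k(\cdot\mid X_{<k})\big)$.
\item[(b)] Let $D_1,\dots,D_s$ be martingale differences with $|D_k|\le b_k$, where $b_k$ is predictable and $\sum_kb_k^2\le V$ for a constant $V$. Then $\Prob(\sum_kD_k\ge t)\le e^{-t^2/(2V)}$ for $t>0$.
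\end{itemize}
\end{lemma}

\section{The randomized Jacobi-type ADMM and its second-order convergence rate}\label{method}

We first say which points we are looking for.

\begin{definition}
For $z=(x,\lambda)$, let
\[
\res(z):=\|\nabla f(x)-A^*\lambda\|+\|Ax-b\|,\qquad
\nu(x):=\min\{\inner{v}{\nabla^2f(x)v}:Av=0,\ \|v\|=1\}.
\]
The point $z$ is critical if $\res(z)=0$, and is a strict saddle point if in addition $\nu(x)<0$. It is $(\rho,\varepsilon)$-second-order critical if $\res(z)\le\rho$ and $\nu(x)\ge-\varepsilon$.
\end{definition}

Our assumptions on \eqref{prob} are:
\begin{itemize}
\item[{\bf(A0)}] for some $L,\Lambda>0$, each $f_i$ is twice differentiable, $\|\nabla^2f_i\|\le L$, and $\nabla^2f_i$ is $\Lambda$-Lipschitz;
\item[{\bf(A1)}] every $A_i$ is nonzero, and $A_p$ has full row rank;
\item[{\bf(A2)}] the optimal value $f_*$ of \eqref{prob} is finite.
\end{itemize}
Condition (A0) is more restrictive than the setting of \cite{MM}, where $f_1,\dots,f_{p-1}$ may be nonsmooth. The range condition of \cite{MM} becomes full row rank once $\R^d$ is replaced by ${\rm Im}(A_p)$. A block with $A_i=0$ is a separate problem.

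Let $\sigma>0$ be the smallest eigenvalue of $A_pA_p^*$, and define
\[
Ju:=\big(0,\dots,0,A_p^*(A_pA_p^*)^{-1}u\big)\in\R^n\qquad(u\in\R^d).
\]
Then $AJ=I$ and $\|J\|^2=1/\sigma$.

\subsection{The randomized NEPJ-ADMM}

The following is the iteration of \cite{MM} with distance generating functions $w_i^k(x_i)=\inner{x_i}{W_i^kx_i}/2$. Call a matrix \emph{admissible} for block $i$ if it is symmetric of order $n_i$ and has its spectrum in $[m_i,M_i]$.

\medskip\hrule\medskip
\noindent{\bf Randomized NEPJ-ADMM}
\medskip\hrule
\begin{itemize}
\item[(0)] Take $z^0=(x^0,\lambda^0)$ and $\theta\in(0,2)$, and put $\gamma:=(1-|1-\theta|)^{-2}$. Take $\beta>0$ and $M_i\ge m_i$ with
\begin{equation}\label{param}
\theta m_i\ge8L\quad(i\le p),\qquad
\beta\sigma\ge\frac{500\gamma M_p^2}{m_p},\qquad
m_i\ge300\gamma\beta\|A_{<p}\|^2\quad(i<p).
\end{equation}
Partition $\{1,\dots,p\}$ into $\cR\ni p$ and $\cF$. For $i\in\cF$, fix an admissible matrix $W_i$. For $i\in\cR$, fix a compact convex set $\Omega_i$ of admissible matrices with nonempty interior in the space of symmetric matrices. Put $k=1$.
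\item[(1)] For $i\in\cF$, let $W_i^k=W_i$. For $i\in\cR$, draw $W_i^k$ uniformly from $\Omega_i$, independently of all other draws. Compute, in parallel,
\[
x_i^k=\argmin_{x_i}\Big\{\cL_\beta(x_{<i}^{k-1},x_i,x_{>i}^{k-1},\lambda^{k-1})+\tfrac12\inner{x_i-x_i^{k-1}}{W_i^k(x_i-x_i^{k-1})}\Big\}.
\]
\item[(2)] Put $\lambda^k=\lambda^{k-1}-\theta\beta(Ax^k-b)$, increase $k$ by one, and return to (1).
\end{itemize}
\hrule\medskip

We make three remarks. First, \eqref{param} plays the role of the parameter conditions of \cite{MM}. It is met by choosing $m_p$ and $M_p$, then $\beta$, and then the other $m_i$. It implies $m_i\ge4L$, so the subproblems are strongly convex. Second, the method uses neither the tolerances nor $\Lambda$, and its fixed points are exactly the critical points. Third, $\Omega_i$ may be a small Frobenius ball around a multiple of the identity, since its size enters our bound only through logarithms. The cost is that a randomizing block works with a dense matrix of order $n_i$.

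\subsection{Convergence rate analysis of the randomized NEPJ-ADMM}

In this subsection we also assume:
\begin{itemize}
\item[{\bf(A3)}] $\cF$ is empty or $A_\cF$ is injective.
\end{itemize}
Fix $\mu\in(0,1]$ such that, for each $i\in\cR$, $\|A_i\|\ge\mu$ and $\Omega_i$ contains a Frobenius ball of radius $\mu$.

The letters $c$ and $C$, with or without subscripts, and the constants in $O(\cdot)$ denote positive numbers that depend only on $\theta$, $\beta$, $L$, $\Lambda$, $\|A\|$, $\sigma$, $\min_im_i$, $\max_iM_i$ and the smallest singular value of $A_\cF$. Those without subscripts may change from line to line.

With a state $z=(x,\lambda)$ we associate
\[
r:=Ax-b,\qquad \tilde\lambda:=\lambda-\beta r,\qquad g:=\nabla f(x)-A^*\tilde\lambda,\qquad s:=\lambda-J^*\nabla f(x),
\]
and the potential
\[
\Phi(z):=\cL_\beta(x,\lambda)+\frac{5\sqrt\gamma}{\beta}\|s\|^2 .
\]
Let $G^k$ be block diagonal with blocks $\beta A_i^*A_i+W_i^k$. For $i\in\cF$ we omit the index $k$. The iterates are characterized by
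\begin{equation}\label{iter}
\nabla f(x^k)+e^k-A^*\tilde\lambda^{k-1}+G^k\Delta x^k=0,\qquad \Delta\lambda^k=-\theta\beta r^k,
\end{equation}
with $e^k=0$. The first lemma is a version of the descent estimates of \cite{GMM,MM} that allows errors $e^k$. It uses neither (A2) nor (A3), and is proved in Appendix~\ref{appA}.

\begin{lemma}\label{descent}
If \eqref{iter} holds with admissible matrices $W_i^k$, then:
\begin{itemize}
\item[(a)] $\|\Delta z^k\|+\res(z^k)\le C(\res(z^{k-1})+\|e^k\|)$;
\item[(b)] $\Phi(z^k)\le\Phi(z^{k-1})-c\res(z^{k-1})^2+C\|e^k\|^2$;
\item[(c)] $\Phi(z)\ge f(x-Jr)+c(\|r\|^2+\|s\|^2)$ for every $z$.
\end{itemize}
\end{lemma}

The point $x-Jr$ is feasible, so $\Phi\ge f_*$. By (a), (b) and the Cauchy--Schwarz inequality, every run of the method satisfies
\begin{equation}\label{move}
\Phi(z^k)-\Phi(z^l)\ge c\,\frac{\|x^l-x^k\|^2}{l-k}\qquad(l>k).
\end{equation}

The next lemma shows that a small displacement of a moving block can be absorbed into its random distance. Let $X_i(z,W)$ be the solution of the $i$-th subproblem at state $z$ with matrix $W$.

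\begin{lemma}\label{transport}
Let $i\in\cR$, and let $z$ satisfy $\|g_i\|\ge\eta$ with $\eta\in(0,1]$. If $\|z'-z\|+\|\xi\|\le\zeta$ and $W$ is uniform on $\Omega_i$, then
\[
\TV\big(X_i(z,W)+\xi,\ X_i(z',W)\big)\le\frac{Cn^2\zeta}{\mu\eta}.
\]
\end{lemma}

\begin{proof}
We may assume $\zeta\le c\mu\eta/n^2$. The point $X=X_i(z,W)$ solves
\[
\nabla f_i(X)-\nabla f_i(x_i)+(\beta A_i^*A_i+W)(X-x_i)=-g_i .
\]
The left side is Lipschitz and strongly monotone in $X$. Hence $c\|g_i\|\le\|X-x_i\|\le C\|g_i\|$, and $X$ is $C\|g_i\|$-Lipschitz in $W$. Consequently $a:=X+\xi-x_i'$ has norm at least $c\|g_i\|$ and is $C\|g_i\|$-Lipschitz in $W$.

At the point $X+\xi$, the gradient of the subproblem with state $z'$ and matrix $W$ is
\[
h:=\nabla f_i(X+\xi)-\nabla f_i(X)-A_i^*(\tilde\lambda'-\tilde\lambda)+(\beta A_i^*A_i+W)(\xi+x_i-x_i').
\]
By (A0), $\|h\|\le C\zeta$ and $h$ is $C\zeta(1+\|g_i\|)$-Lipschitz in $W$. Powell's symmetric correction \cite{Powell},
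\[
E(W):=-\frac{ha^*+ah^*}{\|a\|^2}+\frac{\inner ha}{\|a\|^4}\,aa^*,
\]
satisfies $E(W)a=-h$. Put $\Theta(W):=W+E(W)$. Then
\[
X_i(z',\Theta(W))=X_i(z,W)+\xi\qquad\text{whenever }\Theta(W)\in\Omega_i .
\]
By the bounds on $a$ and $h$, the Frobenius norm and the Lipschitz constant of $E$ are at most $C\zeta(1+1/\|g_i\|)$. Both are therefore at most $t\mu$, where $t:=C\zeta/(\mu\eta)<1$.

Let $W_0$ be the center of a ball of radius $\mu$ in $\Omega_i$, and let $\Omega':=(1-t)\Omega_i+tW_0$. By convexity, $\Theta(\Omega')\subset\Omega_i$. Let $N\le n^2$ be the dimension of $\Omega_i$. Since $\|\Theta(W)-\Theta(W')\|_F\ge(1-t)\|W-W'\|_F$, the map $\Theta$ multiplies volumes by at least $(1-t)^N$. Also $\Prob(W\notin\Omega')\le Nt$. Thus, for every Borel set $S$,
\[
\Prob(X_i(z',W)\in S)\ge(1-t)^N\,\Prob(X+\xi\in S,\ W\in\Omega')\ge\Prob(X+\xi\in S)-2Nt. \qedhere
\]
\end{proof}

We now show that motion passes from any randomizing block to the last block, and from the last block to every randomizing block.

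\begin{lemma}\label{transmit}
Let $i,j\in\cR$ with $p\in\{i,j\}$, and let $\eta,\alpha\in(0,1]$. Conditionally on a state $z^{k-1}$ with $\|g_j^{k-1}\|\ge\eta$, we have $\|g_i^k\|\ge c\alpha^2\mu^2\eta/n^2$ with probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
Condition also on $W_l^k$ for $l\ne j$. Because the updates are parallel, this fixes $x_l^k$ for $l\neq j$. For a unit vector $u$, the number $\inner u{g_i^k}$ is then a function $\psi(x_j^k)$, where
\[
g_i^k=\nabla f_i(x_i^k)-A_i^*\lambda^{k-1}+(1+\theta)\beta A_i^*(Ax^k-b).
\]
Let $u,v$ be leading left and right singular vectors of $A_i^*A_j$, with $u=v$ if $i=j$. If $i\ne j$, the derivative of $\psi$ along $v$ is at least $\beta\|A_i^*A_j\|\ge\beta\sqrt\sigma\mu$. If $i=j=p$, it is at least $\beta\sigma-L\ge\beta\sigma/2$. In both cases it is at least $c_0\mu$ everywhere.

For $t>0$ let $S:=\{|\psi|<c_0\mu t/2\}$. The sets $S-ltv$, $l=0,\dots,N-1$, are disjoint. Lemma~\ref{transport} with $z'=z$ therefore gives
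\[
\Prob(x_j^k\in S)\le\frac1N+\frac{Cn^2Nt}{\mu\eta}.
\]
It remains to take $N=\lceil2/\alpha\rceil$ and $t=c\alpha^2\mu\eta/n^2$.
\end{proof}

Under (A3), the randomizing blocks cannot all rest for three iterations at a non-critical point.

\begin{lemma}\label{observe}
Every run satisfies $\res(z^0)\le C\Gamma$, where $\Gamma:=\|g_\cR^0\|+\|g_\cR^1\|+\|g_\cR^2\|$.
\end{lemma}

\begin{proof}
Let $k\in\{1,2\}$. Strong monotonicity gives $\Delta x_\cR^k=O(\Gamma)$. The right side of the identity $\tilde\lambda=J^*(\nabla f(x)-g)$ involves only block $p$, so $\Delta\tilde\lambda^k=O(\Gamma)$. Since $\Delta\tilde\lambda^k=\beta(r^{k-1}-(1+\theta)r^k)$, we get
\begin{equation}\label{rrel}
r^{k-1}=(1+\theta)r^k+O(\Gamma),\qquad k=1,2 .
\end{equation}
Subtracting these two relations and using (A3) yields $\Delta x_\cF^1=(1+\theta)\Delta x_\cF^2+O(\Gamma)$. Subtracting the $\cF$-components of \eqref{iter} for $k=1$ and $k=2$ now gives
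\[
\theta G_\cF\Delta x_\cF^2=\big(\nabla f(x^2)-\nabla f(x^1)\big)_\cF+O(\Gamma).
\]
As $\theta m_i\ge8L$, it follows that $\Delta x^2_\cF=O(\Gamma)$. Hence $\Delta x^1=O(\Gamma)$, and so $g^0=O(\Gamma)$. By \eqref{rrel}, $\theta r^1=-A\Delta x^1+O(\Gamma)$, so $r^1$ and $r^0$ are $O(\Gamma)$ as well.
\end{proof}

Let $Y:=(x_\cR^5,x_\cR^6,x_\cR^7)$. Given $z^4$, each state $z^k$ with $5\le k\le7$ is a deterministic $C$-Lipschitz function of $x_\cR^5,\dots,x_\cR^k$. This function is defined for arbitrary arguments by the updates of the blocks in $\cF$ and of the multiplier. The preceding lemmas imply that the law of $Y$ is almost invariant under small translations.

\begin{proposition}\label{spread}
Let $\ell\ge\log(3n/\mu)$ and $\res(z^0)\ge e^{-\ell}$. Then:
\begin{itemize}
\item[(a)] $\res(z^1)\ge e^{-C\ell}$ with probability at least $1-e^{-\ell}$;
\item[(b)] $\TV\big((z^4,Y+\xi),(z^4,Y)\big)\le3e^{-\ell}+e^{C\ell}\|\xi\|$ for every fixed $\xi=(\xi^5,\xi^6,\xi^7)$.
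\end{itemize}
\end{proposition}

\begin{proof}
Let $\alpha:=e^{-\ell}/(12n)$, and let $\chi:=c\alpha^2\mu^2/n^2\le1$ be the factor in Lemma~\ref{transmit}. Put $\eta_0:=ce^{-\ell}/\sqrt n$ and $\eta_k:=\chi^k\eta_0$. Call block $i$ \emph{active} at time $k$ if $\|g_i^k\|\ge\eta_k$. By Lemma~\ref{observe}, some block of $\cR$ is active at one of the times $0,1,2$.

Apply Lemma~\ref{transmit} for $k=1,\dots,6$ to each of its at most $2n$ pairs $(i,j)$. Outside an event of probability $e^{-\ell}$, activity of $j$ at time $k-1$ implies activity of $i$ at time $k$ in all these cases. Then block $p$ is active at times $3,4,5$, and hence
\begin{equation}\label{active}
\|g_i^k\|\ge\eta_6\ge e^{-C\ell}\qquad(i\in\cR,\ k=4,5,6).
\end{equation}
This gives (a), because $\|g^4\|\le C\res(z^1)$ by Lemma~\ref{descent}(a).

For (b) we use Lemma~\ref{basic}(a). At step $k\in\{5,6,7\}$ we must compare the laws of $X_\cR(z^{k-1},W^k)+\xi^k$ and $X_\cR(z',W^k)$, where $z'$ is the state determined by the translated earlier components. Thus $\|z'-z^{k-1}\|\le C\|\xi\|$. Both laws are products over the blocks. By Lemma~\ref{transport}, their distance is at most $e^{C\ell}\|\xi\|$ when \eqref{active} holds at time $k-1$. Otherwise it is at most one.
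\end{proof}

We next consider the linearized iteration. In the following two results, $H$ is a block diagonal symmetric matrix with $\|H\|\le L$, and $\hat z^k=(\hat x^k,\hat\lambda^k)$ refers to the recursion
\begin{equation}\label{lin}
H\hat x^k+e^k-A^*(\hat\lambda^{k-1}-\beta A\hat x^{k-1})+G^k\Delta\hat x^k=0,\qquad\Delta\hat\lambda^k=-\theta\beta A\hat x^k .
\end{equation}
The first result shows that translations of $Y$ can move the whole state in any direction.

\begin{lemma}\label{steer}
For every $\bar z=(\bar x,\bar\lambda)$ there is $\xi=(\xi^5,\xi^6,\xi^7)$ with $\|\xi\|\le C\|\bar z\|$ and the following property. Start from $\hat z^4=0$. For $k=5,6,7$, set $\hat x_\cR^k=\xi^k$, and compute $\hat x_\cF^k$ and $\hat\lambda^k$ from \eqref{lin} with $e^k=0$. Then $\hat z^7=\bar z$.
\end{lemma}

\begin{proof}
Put $u':=-\bar\lambda/(\theta\beta)-A\bar x$. For any $u\in\R^d$, we can use block $p$ to arrange $A\hat x^5=u$ and $A\hat x^6=u'-u$. Take $\xi^7=\bar x_\cR$. If $\hat x_\cF^7=\bar x_\cF$, then $\hat\lambda^7=-\theta\beta(u'+A\bar x)=\bar\lambda$. When $\cF$ is empty, we finish by taking $u=0$.

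Otherwise, let $P:=(H_\cF+G_\cF)^{-1}$. Then $\hat x_\cF^5=0$, $\hat x_\cF^6=-(1+\theta)\beta PA_\cF^*u$, and
\[
P^{-1}\hat x_\cF^7=G_\cF\hat x_\cF^6+\beta A_\cF^*\big(u-(1+\theta)u'\big)
=\beta(H_\cF-\theta G_\cF)PA_\cF^*u-(1+\theta)\beta A_\cF^*u' .
\]
By \eqref{param}, $\theta G_\cF-H_\cF\succeq7LI$, and by (A3), $A_\cF^*$ is onto. So some $u$ with $\|u\|\le C\|\bar z\|$ gives $\hat x_\cF^7=\bar x_\cF$.
\end{proof}

The second result provides a direction that grows despite the random matrices and the errors. It is proved in Appendix~\ref{appB}.

\begin{proposition}\label{growth}
There are constants $C_1,c_1$ with the following property. Let $\varepsilon\in(0,1]$ and $\ell\ge1$, and put
\[
T:=\big\lceil C_1\ell\max\{\varepsilon^{-1},\ell^3\}\big\rceil,\qquad\kappa:=c_1/T .
\]
Suppose that $\inner v{Hv}\le-\varepsilon$ for a unit vector $v\in\ker A$. Then there is $\bar z$ with $\|\bar z\|\le C$ such that the following holds. Let $\{\hat z^k\}$ be adapted to the draws and satisfy \eqref{lin}, with $\|\hat z^0-\bar z\|\le\kappa$ and $\|e^k\|\le\kappa\|\hat x^k\|$. Then, with probability at least $1-e^{-\ell}$,
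\[
\max_{k\le T}\|\hat x^k\|^2\ge c\,\varepsilon e^{\ell}.
\]
\end{proposition}

Together, these results bound the time needed to leave a point of negative curvature.

\begin{proposition}\label{escape}
Let $\varepsilon\in(0,1]$ and $\ell\ge\log(3n/(\mu\varepsilon))$. There are an integer $T\le C\ell\max\{\varepsilon^{-1},\ell^3\}$ and a radius $\delta\ge c/T$, both independent of $z^0$, such that $\res(z^0)\ge e^{-\ell}$ and $\nu(x^0)\le-\varepsilon$ imply
\[
\Prob\big(\|x^k-x^0\|\le\delta\text{ for all }k\le T\big)\le6e^{-\ell}.
\]
\end{proposition}

\begin{proof}
Apply Proposition~\ref{growth} to $H=\nabla^2f(x^0)$ with $C_2\ell$ in place of $\ell$, where $C_2\ge2$ is fixed below. Denote the resulting objects by $T',\kappa,\bar z$. Put $T:=T'+7$ and $\delta:=c\kappa\le1$ with $c$ small, and let $\mathcal B$ be the closed ball of radius $\delta$ around $x^0$. Take $\xi$ from Lemma~\ref{steer}, so that $\|\xi\|\le C$. Let $N:=\lceil e^\ell\rceil$ and $\zeta:=e^{-C_3\ell}$.

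For $j=0,\dots,N-1$, define the $j$-th sequence as follows. It agrees with the actual run up to time $4$. It has $Y+j\zeta\xi$ in place of $Y$. From time $8$ on, it follows the method with the actual draws. Let $E_j$ be the event that its primal points at times $5,\dots,T$ all lie in $\mathcal B$. It suffices to bound $\Prob(E_0)$.

The draws from time $8$ on are independent of $(z^4,Y)$. So, for $C_3$ large, Proposition~\ref{spread}(b) gives
\begin{equation}\label{one}
\Prob(E_j)\ge\Prob(E_0)-4e^{-\ell}.
\end{equation}

Let $j<j'$, and let $\hat z^k$ be sequence $j'$ minus sequence $j$, divided by $(j'-j)\zeta$. For $x,x'\in\mathcal B$ we have
\[
\|\nabla f(x')-\nabla f(x)-H(x'-x)\|\le\Lambda\delta\|x'-x\| .
\]
Condition on the first seven iterations, and suppose that both sequences lie in $\mathcal B$ at times $5,6,7$. Then $\hat z^5,\hat z^6,\hat z^7$ are $O(1)$ and obey the recursion of Lemma~\ref{steer} with errors $O(\delta)$. Hence $\|\hat z^7-\bar z\|\le C\delta\le\kappa$.

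After time $7$, and as long as both sequences remain in $\mathcal B$, \eqref{lin} holds with $\|e^k\|\le\kappa\|\hat x^k\|$. From the first time at which one of them is outside $\mathcal B$, redefine $\hat z^k$ by \eqref{lin} with $e^k=0$. Proposition~\ref{growth} applies to the resulting adapted sequence, started at time $7$. On $E_j\cap E_{j'}$ we have $\|\hat x^k\|^2\le4e^{2C_3\ell}$ for $7\le k\le T$, and this is less than $c\varepsilon e^{C_2\ell}$ for $C_2$ large. Therefore
\begin{equation}\label{two}
\Prob(E_j\cap E_{j'})\le e^{-2\ell}.
\end{equation}
By \eqref{one}, \eqref{two} and Bonferroni's inequality, $1\ge N(\Prob(E_0)-4e^{-\ell})-N^2e^{-2\ell}/2$. Since $e^\ell\le N\le2e^\ell$, this gives $\Prob(E_0)\le6e^{-\ell}$.
\end{proof}

We can now prove the main result. It bounds the total number of iterates that fail the second-order conditions.

\begin{theorem}\label{main}
Assume (A0)--(A3) and $\res(z^0)>0$. Let $\rho,\varepsilon,\alpha\in(0,1)$, let $K\ge1$ be an integer, and put
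\[
\Delta\Phi_0:=\Phi(z^0)-f_*,\qquad
\ell:=\log\frac{3nK}{\alpha\,\varepsilon\,\mu\min\{1,\res(z^0)\}} .
\]
With probability at least $1-\alpha$, the number of indices $k<K$ for which $z^k$ is not $(\rho,\varepsilon)$-second-order critical is at most
\[
C\,\Delta\Phi_0\left(\frac1{\rho^2}+\frac{\ell^4}{\varepsilon^4}+\ell^{16}\right).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{descent}(b), at most $C\Delta\Phi_0/\rho^2$ indices have $\res(z^k)>\rho$. It remains to count those with $\nu(x^k)<-\varepsilon$.

Let $\ell_1:=C_4\ell$ and $\eta:=e^{-\ell_1}$. Let $\ell_2:=C\ell_1$, with $C\ge1$ as in Proposition~\ref{spread}(a). Take $T$ and $\delta$ from Proposition~\ref{escape} for the pair $(\varepsilon/2,\ell_2)$, so that $\delta\ge c\varepsilon/\ell_2^4$. This bound decreases polynomially in $\ell_1$, while $\eta$ decreases exponentially. We can therefore fix $C_4$ so large that
\begin{equation}\label{eta}
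\eta\le\res(z^0),\qquad 7K\eta\le\alpha,\qquad CK\eta\le\min\{\delta/2,\ \varepsilon/(2\Lambda)\},
\end{equation}
where the last $C$ is that of Lemma~\ref{descent}(a). By the Markov property and a union bound, with probability at least $1-\alpha$ the following hold for every $j<K$:
\begin{itemize}
\item[(E1)] if $\res(z^j)\ge\eta$, then $\res(z^{j+1})\ge e^{-\ell_2}$;
\item[(E2)] if $\res(z^j)\ge e^{-\ell_2}$ and $\nu(x^j)\le-\varepsilon/2$, then $\|x^l-x^j\|>\delta$ for some $l\in(j,j+T]$.
\end{itemize}

Assume both, and let $k<K$ satisfy $\nu(x^k)<-\varepsilon$. If $\res(z^k)\ge\eta$, put $j:=k$. Otherwise let $j-1$ be the last index before $k$ with residual at least $\eta$, which exists by \eqref{eta}. In either case, using (E1) in the second, $\res(z^j)\ge e^{-\ell_2}$.

By Lemma~\ref{descent}(a), the points $x^j,\dots,x^k$ lie within $CK\eta$ of $x^j$. As $\nu$ is $\Lambda$-Lipschitz, \eqref{eta} gives $\nu(x^j)\le-\varepsilon/2$. The index $l$ in (E2) then satisfies $k<l\le k+T$ and $\|x^l-x^k\|>\delta/2$. By \eqref{move},
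\[
\Phi(z^k)-\Phi(z^{k+T})\ge c\delta^2/T .
\]
The left side is nonnegative for every $k$, and its sum over all $k\ge0$ is at most $T\Delta\Phi_0$. Hence the number of such indices is at most
\[
C\Delta\Phi_0T^2/\delta^2\le C\Delta\Phi_0T^4\le C\Delta\Phi_0(\ell^4\varepsilon^{-4}+\ell^{16}). \qedhere
\]
\end{proof}

In particular, for $\varepsilon=\sqrt\rho$ there is $K=\tilde{\mathcal O}(1+\Delta\Phi_0/\rho^2)$ such that, with probability at least $1-\alpha$, at least half of the first $K$ iterates are $(\rho,\sqrt\rho)$-second-order critical.

\subsection{Necessity of the randomization}

We first show that (A3) cannot be weakened, for any constraint matrices.

\begin{proposition}\label{necessity}
Let $A$ satisfy (A1), let $b=0$, and let $L,\Lambda$ and the parameters of step (0) be given. Suppose that $A_\cF$ is not injective. Then there are $f_1,\dots,f_p$ satisfying (A0) and (A2), and a non-critical $z^0$, such that the iterates converge to a strict saddle point for every outcome of the draws.
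\end{proposition}

\begin{proof}
Take a nonzero $v\in\ker A$ with $v_\cR=0$ whose set $\mathcal I$ of nonzero blocks is minimal. Define block diagonal matrices $E$ and $H^+$ by
\[
E_i:=\frac{G_iv_iv_i^*G_i}{\inner{v_i}{G_iv_i}},\quad H_i^+:=G_i-E_i\quad(i\in\mathcal I),\qquad E_i:=0,\quad H_i^+:=I\quad(i\notin\mathcal I).
\]
Then $H^+\succeq0$, and its kernel is spanned by the individual blocks of $v$. By minimality, $\ker H^+\cap\ker A$ is spanned by $v$. Let $u:=Ev$. Since $\inner uv>0$, the matrix $H^+$ is positive definite on $\ker A\cap u^\perp$. So is $H:=t'(H^+-tE)$ for small $t\in(0,1)$ and any $t'\in(0,1)$. Moreover $Hv=-tt'u$, so the origin is a strict saddle point for the objective $\inner x{Hx}/2$.

Take $t'$ so small that $\|H\|\le L$, and run the method on this objective. The inner product of \eqref{iter} with $v$ gives $(1-tt')\inner u{x^k}=\inner u{x^{k-1}}$. Hence the subspace $\mathcal V:=u^\perp\times\R^d$ is invariant.

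Since $u_p=0$, we have $x-JAx\in\ker A\cap u^\perp$ on $\mathcal V$. By Lemma~\ref{descent}(c), $\Phi$ is a positive definite quadratic form on $\mathcal V$. The only critical point in $\mathcal V$ is the origin, because critical points satisfy $Ax=0$ and $\inner x{Hx}=0$. By Lemma~\ref{descent}(b), the run from $z^0=(0,\lambda^0)$, with $\lambda^0\ne0$ small, stays in the unit ball and converges to the origin.

Finally, multiply each $\inner{x_i}{H_ix_i}/2$ by a fixed smooth, compactly supported function that equals one on the ball of radius $2$. This gives (A2), and also (A0) if $t'$ was taken small enough. The run still satisfies \eqref{iter}, so it is unchanged.
\end{proof}

We next show that varying the weights of a Euclidean distance, even coordinate by coordinate, is not enough. Fix smooth even functions $\chi,\varphi:\R\to[0,\infty)$ as follows. The function $\chi$ is nondecreasing on $[0,\infty)$, vanishes on $[0,2]$, and equals one on $[3,\infty)$. The function $\varphi$ has compact support, and $\varphi(t)=t^2$ on $[-3,3]$. For $t\in\R^N$, with the convention $\chi(t_0):=1$, let
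\[
\Psi(t):=\sum_{j=1}^N\Big(\frac{t_j^2}2-\chi(t_{j-1})\varphi(t_j)\Big).
\]
Consider \eqref{prob} with
\begin{equation}\label{example}
x_1\in\R,\qquad x_2=(t,y)\in\R^N\times\R,\qquad f_1=0,\qquad f_2(t,y)=\Psi(t),\qquad x_1+y=0 .
\end{equation}
The Hessian of $\Psi$ is tridiagonal, with uniformly bounded and uniformly Lipschitz entries. Thus (A0)--(A2) hold with $L\ge1$ and $\Lambda$ independent of $N$.

\begin{proposition}\label{diagonal}
Run iteration \eqref{iter} with $e^k=0$ on \eqref{example}, from any point with $\max_j|t_j^0|\le1$. Let the matrices $W_2^k$ be diagonal with entries in $[4L,M]$, chosen by any deterministic, adaptive or random rule. If $\rho,\varepsilon\in(0,1)$ and $z^k$ is $(\rho,\varepsilon)$-second-order critical, then
\[
k\ge\Big(1+\frac1{M+1}\Big)^{N-1}.
\]
\end{proposition}

\begin{proof}
With the convention $\varphi(t_{N+1}):=0$,
\[
\partial_j\Psi(t)=t_j-\chi(t_{j-1})\varphi'(t_j)-\chi'(t_j)\varphi(t_{j+1}).
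\]
At a $(\rho,\varepsilon)$-second-order critical point, $|\partial_j\Psi|<1$ and $\partial_j^2\Psi>-1$ for all $j$. Suppose that at such a point $\chi(t_{j-1})=1$ and $|t_j|\le3$. Then $t_j\partial_j\Psi\le-t_j^2$, so $|t_j|<1$. This gives $\partial_j^2\Psi=-1$, a contradiction. By induction, $|t_j|>3$ for every $j$.

Let $T_j\in[1,\infty]$ be the first time at which $|t_j^k|>2$. It suffices to bound $T_N$ from below. The iteration reads $\partial_j\Psi(t^k)+w_j^k\Delta t_j^k=0$ with $w_j^k\in[4L,M]$. As $\Psi$ is even in $t_j$, we have $|\partial_j\Psi(t)|\le L|t_j|$. Hence $|t_j^k|\le\frac43|t_j^{k-1}|$ at all times.

Put $a:=1/(M+1)\le1/5$, and let $j\ge2$. If $1\le k<T_{j-1}$ and $|t_j^{k-1}|\le1$, then $\partial_j\Psi(t^k)=t_j^k$, and so $|t_j^k|\le e^{-a}|t_j^{k-1}|$. If $T_j$ is finite, it follows that $T_{j-1}\le T_j$ and
\[
2<e^{-a(T_{j-1}-1)}(4/3)^{T_j-T_{j-1}+1}.
\]
Since $\frac43e^a<2$, this gives $T_j\ge(1+a)T_{j-1}$.
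\end{proof}

For comparison, start \eqref{example} at $t^0=(1,\dots,1)$ with all other variables zero. Then $\res(z^0)=\sqrt N$ and $\Delta\Phi_0=O(N)$. Take $\cR=\{2\}$, and keep the parameters, the radius of $\Omega_2$, the tolerances and $\alpha$ fixed. Theorem~\ref{main} then yields a $(\rho,\varepsilon)$-second-order critical iterate within $O(N\log^{16}N)$ iterations, with probability at least $1-\alpha$.

\appendix

\section{Proof of Lemma~\ref{descent}}\label{appA}

We omit the index $k$ on $\Delta x$, $e$, $G$ and $W$.

(a) The first relation in \eqref{iter} reads
\begin{equation}\label{mono}
\nabla f(x^k)-\nabla f(x^{k-1})+G\Delta x=-g^{k-1}-e .
\end{equation}
Strong monotonicity gives $\|\Delta x\|\le C(\res(z^{k-1})+\|e\|)$. Since $\Delta\lambda^k=-\theta\beta(r^{k-1}+A\Delta x)$ and $\res$ is $C$-Lipschitz, (a) follows.

(b) Let $u:=\sum_{i<p}A_i\Delta x_i$. We have
\[
f(x^k)-f(x^{k-1})\le\inner{\nabla f(x^k)}{\Delta x}+\frac L2\|\Delta x\|^2,\qquad
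\frac12\|A\Delta x\|^2\le\|u\|^2+\|A_p\Delta x_p\|^2 .
\]
Together with \eqref{iter} and $L\le m_i/4$, these give
\begin{align}
\cL_\beta(x^k,\lambda^{k-1})-\cL_\beta(x^{k-1},\lambda^{k-1})
&\le-\inner{G\Delta x+e}{\Delta x}+\frac L2\|\Delta x\|^2+\frac\beta2\|A\Delta x\|^2\nonumber\\
&\le-\sum_i\frac{3m_i}4\|\Delta x_i\|^2+\beta\|u\|^2+C\|e\|^2.\label{primal}
\end{align}
The multiplier step raises $\cL_\beta$ by $\theta\beta\|r^k\|^2$. Put
\[
h:=J^*(W\Delta x+e)-\beta u,\qquad h':=J^*(\nabla f(x^k)-\nabla f(x^{k-1})),\qquad\iota:=\|h\|+\|h'\| .
\]
Applying $J^*$ to \eqref{iter}, we obtain
\begin{equation}\label{rs}
\beta r^k=s^{k-1}-h-h',\qquad s^k=(1-\theta)(s^{k-1}-h')+\theta h .
\end{equation}
Hence $\theta\beta\|r^k\|^2\le4(\|s^{k-1}\|^2+\iota^2)/\beta$. By convexity, $\|s^k\|^2\le|1-\theta|\,\|s^{k-1}\|^2+4\sqrt\gamma\,\iota^2$. Therefore
\begin{equation}\label{dual}
\theta\beta\|r^k\|^2+\frac{5\sqrt\gamma}\beta\big(\|s^k\|^2-\|s^{k-1}\|^2\big)\le-\frac{\|s^{k-1}\|^2}\beta+\frac{24\gamma}\beta\iota^2 .
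\end{equation}
Since $\iota\le(\frac54M_p\|\Delta x_p\|+\|e\|)/\sqrt\sigma+\beta\|u\|$, condition \eqref{param} yields
\[
\beta\|u\|^2+\frac{24\gamma}\beta\iota^2\le\frac{113\gamma M_p^2}{\beta\sigma}\|\Delta x_p\|^2+73\gamma\beta\|u\|^2+C\|e\|^2\le\sum_i\frac{m_i}4\|\Delta x_i\|^2+C\|e\|^2 .
\]
Adding \eqref{primal} and \eqref{dual}, we get
\[
\Phi(z^k)-\Phi(z^{k-1})\le-\sum_i\frac{m_i}2\|\Delta x_i\|^2-\frac{\|s^{k-1}\|^2}\beta+C\|e\|^2 .
\]
Finally, \eqref{mono}, \eqref{rs} and $r^{k-1}=r^k-A\Delta x$ show that $\res(z^{k-1})\le C(\|\Delta x\|+\|s^{k-1}\|+\|e\|)$. This proves (b).

(c) We have $f(x)\ge f(x-Jr)+\inner{J^*\nabla f(x)}r-L\|r\|^2/(2\sigma)$ and $L/\sigma\le\beta/2$. Thus
\[
\Phi(z)-f(x-Jr)\ge-\inner sr+\frac\beta4\|r\|^2+\frac5\beta\|s\|^2\ge\frac\beta8\|r\|^2+\frac3\beta\|s\|^2 .
\]
\qed

\section{Proof of Proposition~\ref{growth}}\label{appB}

We drop the hats. Recursion \eqref{lin} is \eqref{iter} for the objective $\inner x{Hx}/2$ and $b=0$. In this appendix $g$, $s$, $\Phi$ and $\res$ refer to that problem. Write $\varrho:=\res(z)$ and $q:=-\Phi(z)$, with a subscript $k$ when $z=z^k$. The inequality $\Phi(z)\ge\frac12\inner x{Hx-A^*\lambda}-\frac12\inner\lambda{Ax}$ and Lemma~\ref{descent}(c) give
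\begin{equation}\label{qbound}
q\le\|z\|\varrho,\qquad q\le C\|x\|^2 .
\end{equation}
For $c_1$ small, Lemma~\ref{descent}(a) gives $\|z^k\|\le C\|z^{k-1}\|$, and hence $\|e^k\|\le C\kappa\|z^{k-1}\|$.

\medskip\noindent\emph{Step 1: reduction to a symmetric recursion.}
Let $\bar G:=(\mathbb E\,(H+G^k)^{-1})^{-1}$, so that $3LI\preceq\bar G\preceq CI$. Since $\Delta x^k=-(H+G^k)^{-1}(g^{k-1}+e^k)$, we have
\begin{equation}\label{mean}
\bar G\Delta x^k=-g^{k-1}+\psi^k+O(\|e^k\|),\qquad\psi^k:=\big(I-\bar G(H+G^k)^{-1}\big)g^{k-1}.
\end{equation}
The vector $\psi^k$ is $O(\varrho_{k-1})$ and has mean zero given the past.

Let the columns of $Z$ be an orthonormal basis of $\ker A$, and write $x=Zy+JAx$. Define
\[
F:=Z^*HJ,\qquad\pi:=Z^*\bar Gx-F\Big(Ax+\frac\lambda{\theta\beta}\Big),\qquad B:=Z^*\bar GZ-\frac{FF^*}{\theta\beta}.
\]
By \eqref{param}, $\|F\|^2/(\theta\beta)\le L^2/(\theta\beta\sigma)\le L$, so $2LI\preceq B\preceq CI$. We have
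\[
Z^*g=Z^*HZy+FAx,\qquad Ax^{k-1}=-\frac{\Delta\lambda^k}{\theta\beta}-A\Delta x^k .
\]
Multiplying \eqref{mean} by $Z^*$ therefore gives
\[
\Delta\pi^k=-Z^*HZy^{k-1}+Z^*\psi^k+O(\|e^k\|).
\]
Also $\lambda=J^*A^*\lambda=F^*y+O(\varrho)$, so $\pi=By+O(\varrho)$. Moreover $Z^*HZy=O(\varrho)$. Put
\[
a:=B^{-1/2}\pi,\qquad S:=-B^{-1/2}Z^*HZB^{-1/2},\qquad\phi^k:=B^{-1/2}Z^*\psi^k .
\]
The preceding relations become
\begin{gather}
\Delta a^k=S\big(a^{k-1}+O(\varrho_{k-1})\big)+\phi^k+O(\kappa\|z^{k-1}\|),\label{arec}\\
\|Sa\|\le C\varrho,\qquad c\|a\|\le\|z\|\le C(\|a\|+\varrho).\label{abound}
\end{gather}

\medskip\noindent\emph{Step 2: the direction $\bar z$.}
The largest eigenvalue $t$ of $S$ lies in $[c\varepsilon,C]$. Let $\bar a$ be a corresponding unit eigenvector, and put $\bar y:=B^{-1/2}\bar a$ and $\bar z:=(Z\bar y,F^*\bar y)$. At $\bar z$ we have $Ax=0$, $s=0$, $a=\bar a$ and $q=t/2$. The range of $I-JA$ is $\ker A$, so at this point
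\[
\varrho=\|(I-JA)^*HZ\bar y\|\le C\|Z^*HZ\bar y\|\le Ct .
\]

Let
\[
\omega:=C_5\ell^2,\qquad\tau:=c_5\min\{\varepsilon,\ell^{-3}\}.
\]
We choose $C_5$ large, then $c_5$ small, then $C_1$ large, and finally $c_1$ small. In particular, $\omega\ge1$, $\omega\tau\le1$, $\tau\le t$ and $\kappa\le c_1\tau$. The unsubscripted constants below do not depend on these four choices. Since $\|z^0-\bar z\|\le\kappa$, we have
\begin{equation}\label{init}
q_0\ge t/4,\qquad\varrho_0^2\le Cq_0,\qquad\|a^0-\bar a\|\le C\kappa .
\end{equation}

Write $a=a_++a_-$, where $a_+$ is the projection of $a$ onto the span of the eigenvectors of $S$ with eigenvalue at least $\tau$. Define
\[
P_k:=\|a_+^k\|^2+\omega q_k,\qquad U_k:=\|a_-^k\|^2/P_k .
\]
By \eqref{init}, $U_0\le1/4$. Let $k_*$ be the first $k$ with $U_k>1$ or $q_k\ge e^\ell q_0$.

\medskip\noindent\emph{Step 3: growth up to time $k_*$.}
Let $1\le k\le k_*$, and suppose inductively that $q_{k-1}>0$. At time $k-1$ we have $\|a\|^2\le2\|a_+\|^2+\omega q$ and $\|a_+\|\le\|Sa\|/\tau$. By \eqref{qbound} and \eqref{abound},
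\[
\|z\|^2\le C(\varrho^2/\tau^2+\omega\|z\|\varrho).
\]
As $\omega\tau\le1$, this gives $\|z^{k-1}\|\le C\varrho_{k-1}/\tau$. Hence $\|e^k\|\le Cc_1\varrho_{k-1}$ and $q_{k-1}\le C\varrho_{k-1}^2/\tau$. For $c_1$ small, Lemma~\ref{descent}(a),(b) yield
\begin{equation}\label{qgrow}
q_k-q_{k-1}\ge c\varrho_{k-1}^2,\qquad q_k\ge(1+c\tau)q_{k-1},\qquad\varrho_k^2\le C(q_k-q_{k-1}).
\end{equation}
In particular $q_k>0$, which completes the induction. Moreover $k_*\le C\ell/\tau\le T$ for $C_1$ large.

Let $h_k:=\varrho_k^2/P_k$. By \eqref{init}, $h_0\le C/\omega$. By \eqref{qgrow}, for $1\le k<k_*$,
\[
h_k\le\frac C\omega\Big(1-\frac{q_{k-1}}{q_k}\Big)\le\frac C\omega\log\frac{q_k}{q_{k-1}} .
\]
Together with \eqref{abound}, this shows that
\begin{equation}\label{hsum}
h_k\le\frac C\omega\ \text{ and }\ \|z^k\|^2\le CP_k\quad(k<k_*),\qquad\quad\sum_{k<k_*}h_k\le\frac{C\ell}\omega .
\end{equation}

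\medskip\noindent\emph{Step 4: the ratio $U_k$ stays below one.}
Let $1\le k\le k_*$, and let quantities without an index refer to time $k-1$. By \eqref{arec}, \eqref{abound}, \eqref{hsum} and the symmetry of $S$,
\[
\|a_\pm^k\|^2-\|a_\pm\|^2=2\inner{a_\pm}{Sa_\pm}+2\inner{a_\pm}{\phi^k}+O(\varrho^2+\kappa P).
\]
By \eqref{qbound}, Young's inequality and \eqref{qgrow},
\[
2\tau q\le2\tau\|z\|\varrho\le q_k-q+C\tau^2P .
\]
Put $u_\pm:=2\inner{a_\pm}{\phi^k}/P$ and $\iota:=h+\kappa+\omega\tau^2$. The variables $u_\pm$ have mean zero given the past, and $|u_\pm|\le C\sqrt h$. Since $\inner{a_+}{Sa_+}\ge\tau\|a_+\|^2$ and $\inner{a_-}{Sa_-}\le\tau\|a_-\|^2$, we obtain
\[
P_k\ge P\,(1+2\tau+u_+-C\iota),\qquad\|a_-^k\|^2\le P\,\big((1+2\tau)U+u_-+C\iota\big).
\]
Our choice of constants makes $|u_+|+C\iota\le1/2$. Dividing these inequalities and using $0\le U\le1$, we get
\[
U_k\le U+D_k+C\iota,\qquad D_k:=\frac{u_--Uu_+}{1+2\tau}.
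\]
By \eqref{hsum} and the bound on $k_*$, the terms $C\iota$ for $k\le k_*$ add up to at most
\[
C\big(\ell/\omega+T\kappa+\omega\tau\ell\big)\le C\big(1/C_5+c_1+C_5c_5\big)\le1/4 .
\]

Set $D_k:=0$ for $k>k_*$. Then $D_1,\dots,D_T$ are martingale differences with predictable bounds $C\sqrt{h_{k-1}}$ for $k\le k_*$. By \eqref{hsum}, the squares of these bounds sum to at most $C/(C_5\ell)$. Lemma~\ref{basic}(b) shows that $\sum_kD_k\le1/2$ with probability at least $1-e^{-cC_5\ell}\ge1-e^{-\ell}$.

On this event $U_{k_*}\le1$, so $q_{k_*}\ge e^\ell q_0$. By \eqref{qbound} and \eqref{init}, $\|x^{k_*}\|^2\ge c\varepsilon e^\ell$. \qed

\end{document}
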